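# The Logarithmic Price of Fully Dynamic Online Contention Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

In *fully dynamic* online selection, a selected element counts against a packing constraint only during a limited time interval. The main theorem of Avadhanula et al. (2023) states that every $(b,c)$-selectable greedy online contention resolution scheme (OCRS) extends to this setting without loss. We show that this statement is false, and we prove the optimal statement that can replace it. On $m$ elements, a black-box reduction achieves selectability $c/(1+\log m)$. This is tight up to a universal constant for every $b$ and every $c\le 1/32$, even for offline schemes. We then go beyond black-box reductions. Every matroid of rank $r$ admits a fully dynamic greedy OCRS with selectability $\Omega(1/\log^2 r)$, whatever the number of elements and their activity times, whereas a black-box reduction must lose $\Omega(r/\log r)$. Some dependence on the rank is necessary: graphic matroids admit no constant fully dynamic prophet inequality.

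## 1 Introduction

Suppose that a network operator leases links for fixed periods. Each request materializes with a known probability and must be answered at once. The links on lease at any moment have to satisfy a combinatorial constraint, and a link stops counting when its lease expires. The operator can compute a plan that is feasible on average. The difficulty is to follow it while remaining feasible in every realization.

If leases never expire, *online contention resolution schemes* (Feldman, Svensson, and Zenklusen 2016) perform this rounding. Avadhanula et al. (2023) introduced the version with expirations under the name *fully dynamic online selection*. Their Theorem 1 asserts that a $(b,c)$-selectable greedy OCRS for any packing constraint gives a $(b,c)$-selectable greedy OCRS for its temporal version. They deduce, among other things, selectability $(b,1-b)$ and a constant competitive ratio for all matroids.

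Their proof applies the original scheme to a point of the temporal polytope. That point may lie far outside the original polytope, where the scheme promises nothing. We show that this step cannot be repaired, and we determine what expirations cost.

### 1.1 Our Contributions

Throughout, $m$ is the number of elements, the *rank* $r$ is the largest size of a feasible set, and logarithms are in base 2.

**An optimal black-box reduction.** Every $(b,c)$-selectable greedy OCRS gives a temporal one with selectability $c/(1+\log m)$ (Theorem 1). For every $b\in(0,1]$, every $c\le1/32$ and all large $m$, no reduction can guarantee more than $768c/\log m$ (Theorem 2). In terms of the rank, the optimal loss lies between $\Omega(r/\log r)$ and $O(r)$ (Theorem 3).

**Matroid guarantees independent of the time horizon.** Every matroid admits a temporal greedy OCRS with selectability $\Omega(1/\log^2 r)$ (Theorem 4). The dependence on the rank is thus exponentially better than any black-box reduction allows. The guarantee improves to $\Omega(1/\log r)$ for nested intervals, and also for offline schemes. No constant is possible, even when the benchmark is the expected offline optimum (Theorem 5).

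Our schemes know the arrival and activity times in advance, as does Algorithm 1 of Avadhanula et al., whose input includes the temporal constraint family. The impossibility results hold despite this knowledge. They do not affect the direct calculations of Avadhanula et al. for matchings and rank-one matroids.

### 1.2 Related Work

Contention resolution schemes are due to Chekuri, Vondrák, and Zenklusen (2011). Without expirations, matroids admit $(b,1-b)$-selectable greedy schemes (Feldman, Svensson, and Zenklusen 2016) and $1/2$-selectable general schemes (Lee and Singla 2018). We use two ideas from this literature: the duality between selectability and weighted guarantees, and the protection of elements that are likely to be spanned. The fact that such elements have small rank is also used by Feldman, Svensson, and Zenklusen (2025) and by Feldman et al. (2026).

Several works study resources that are released over time. Baek and Ma (2019) treat pairwise conflicts, including those between intervals. Aminian, Niazadeh, and Nuti (2026) obtain a lossless reduction from a stronger primitive, the *stationary* OCRS, when requests follow homogeneous Poisson processes. The dynamic schemes of Feldman et al. (2026) may revoke their decisions, and they bound the number of changes. In our setting decisions are irrevocable and the intervals are arbitrary.

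The partition behind Theorem 1 is standard: an interval graph splits into logarithmically many disjoint unions of cliques (Broersma et al. 2002). Our contribution there is the matching impossibility result. It adapts the halving construction of Azar, Naor, and Rom (1995) for online load balancing, and its static scheme uses an orientation and a random cut, as in Chawla et al. (2020). The prophet bound in Theorem 5 uses the disjoint-groups example of Kleinberg and Weinberg (2012) as a component.

## 2 Preliminaries

A *packing family* is a downward-closed family $\mathcal F\subseteq2^{\mathcal E}$, with $|\mathcal E|=m$. Its polytope $\mathcal P_{\mathcal F}$ is the convex hull of the indicator vectors of its sets. We write $x(S)=\sum_{e\in S}x_e$, and $x|_S$ for the vector obtained by zeroing the coordinates outside $S$. The set $R(x)$ of *sampled* elements contains each $e$ independently with probability $x_e$. Elements with $x_e=0$ are never sampled, and we ignore them.

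**Definition 1 (Greedy OCRS).** Given $x$, a greedy OCRS $\pi$ draws a packing subfamily $\mathcal F_{\pi,x}\subseteq\mathcal F$ independently of $R(x)$. It selects an arriving sampled element whenever the selected set stays in $\mathcal F_{\pi,x}$. An element $e$ is *selectable* if
$$S\cup\{e\}\in\mathcal F_{\pi,x}\quad\text{for all }S\in\mathcal F_{\pi,x}\text{ with }S\subseteq R(x).\tag{1}$$
The scheme is *$(b,c)$-selectable* if, for all $x\in b\mathcal P_{\mathcal F}$, each element is selectable with probability at least $c$.

Event (1) is independent of whether $e$ is sampled. Hence $e$ is selected with probability at least $cx_e$.

For a matroid, we write $\operatorname{rk}$ and $\operatorname{span}$ for its rank and closure. Every $x\in\mathcal P_{\mathcal F}$ then satisfies $x(\operatorname{span}T)\le\operatorname{rk}T$ for all $T\subseteq\mathcal E$.

## 3 Fully Dynamic Online Selection

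A *schedule* consists of distinct arrival times $s_e\in[m]$ and activity times $d_e\in[m]$. Let $I_e=\{s_e,\dots,s_e+d_e\}\cap[m]$. The elements *active* at time $t$ form the set $\mathcal E(t)=\{e:t\in I_e\}$.

**Definition 2 (Temporal constraints).** The temporal family is
$$\mathcal F^d=\{S:S\cap\mathcal E(t)\in\mathcal F\text{ for all }t\}.$$
Its polytope $\mathcal P^d_{\mathcal F}$ is contained in the relaxation
$$\mathcal Q^d_{\mathcal F}=\{x:x|_{\mathcal E(t)}\in\mathcal P_{\mathcal F}\text{ for all }t\}.$$

Avadhanula et al. state their theorem for $\mathcal P^d_{\mathcal F}$. Our schemes work on all of $\mathcal Q^d_{\mathcal F}$, while our hard points lie in $\mathcal P^d_{\mathcal F}$.

**Definition 3 (Temporal schemes).** A *temporal greedy OCRS* is a greedy OCRS for $\mathcal F^d$ that processes elements in arrival order. Accordingly, $S$ in (1) ranges over sets of elements arriving before $e$. A *$c$-balanced temporal CRS* for $x$ is any procedure, possibly offline, that returns $S\subseteq R(x)$ with $S\in\mathcal F^d$ and $\Pr[e\in S]\ge cx_e$ for all $e$.

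An impossibility result for temporal CRSs applies to every kind of online scheme. The following simple scheme handles small loads.

**Lemma 1.** Let $x\in\mathcal Q^d_{\mathcal F}$ and $0\le z\le x$, with $z(\mathcal E(t))\le1$ for all $t$. Some temporal greedy OCRS makes each $e$ selectable with probability at least $z_e/(4x_e)$.

*Proof.* Keep each $e$ independently with probability $z_e/(2x_e)$, and allow the sets of kept elements with pairwise disjoint intervals. With probability at least $1/2$, no other element of $\mathcal E(s_e)$ is both kept and sampled. ∎

Our hard instances use two devices.

**Tree schedules.** Place elements at the internal nodes of a rooted tree, and one dummy element at each leaf. Elements arrive in preorder. An element at an internal node stays active until the last arrival in its subtree, and dummies have activity time 1. A set of non-dummy elements is then temporally feasible exactly when its part on each root-to-leaf path is feasible.

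The dummies form a separate rank-one constraint, which is graphic and has a $(1,1/4)$-selectable greedy OCRS. They have value zero in all our hard instances, and we omit them from the arguments.

**Observation 1 (Colors).** Suppose the elements are partitioned into $N=M^2$ *color classes* of size $M$, each temporally feasible. The point with all coordinates $b/N$ lies in $b\mathcal P^d_{\mathcal F}$. The expected number of sampled elements that share their color with another sampled element is at most $NM^2/N^2=1$.

## 4 Black-Box OCRS for Fully Dynamic Online Selection

### 4.1 The Reduction

The *level* of $e$ is the largest $j$ such that $I_e$ contains a multiple of $2^j$. Between two distinct odd multiples of $2^j$ lies a multiple of $2^{j+1}$, so this multiple is unique. We call it the *pivot* of $e$. Let $C_t$ be the set of elements with pivot $t$.

> **Algorithm 1: Black-box reduction**
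>
> **Input:** a schedule, a greedy OCRS $\pi$ for $\mathcal F$, and $x\in b\mathcal Q^d_{\mathcal F}$.
>
> 1. Draw $j$ uniformly from $\{0,\dots,\lfloor\log m\rfloor\}$ and discard all elements of other levels.
> 2. For each remaining pivot $t$, process $C_t$ with a separate copy of $\pi$ on input $x|_{C_t}$.

**Theorem 1.** If $\pi$ is $(b,c)$-selectable, then Algorithm 1 is a temporal greedy OCRS that is $\big(b,\,c/(1+\lfloor\log m\rfloor)\big)$-selectable on $\mathcal Q^d_{\mathcal F}$.

*Proof.* Since $C_t\subseteq\mathcal E(t)$, each input $x|_{C_t}$ lies in $b\mathcal P_{\mathcal F}$.

**Greediness.** The algorithm is greedy for the family of sets $S$ of level-$j$ elements such that $S\cap C_t\in\mathcal F_{\pi,x|_{C_t}}$ for every remaining pivot $t$. Two level-$j$ intervals with different pivots are separated by a multiple of $2^{j+1}$ that belongs to neither. At any time, the active elements of $S$ therefore lie in a single $C_t$. Hence $S\in\mathcal F^d$.

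**Selectability.** The level of $e$ is drawn with probability $1/(1+\lfloor\log m\rfloor)$. In that case, $e$ is selectable whenever it is selectable for its copy of $\pi$. ∎

The same argument applies to the selection probabilities of a non-greedy OCRS.

### 4.2 Optimality of the Reduction

**Theorem 2.** Let $b\in(0,1]$ and $c\in(0,1/32]$. For all sufficiently large $m$, there are a packing family $\mathcal F$ on $m$ elements, a schedule, and a point $x\in b\mathcal P^d_{\mathcal F}$ such that:

1. $\mathcal F$ has a $(b,c)$-selectable greedy OCRS;
2. every $c'$-balanced temporal CRS for $x$ has $c'\le768\,c/\log m$.

*Proof.* Set
$$k=\Big\lfloor\frac1{32bc}\Big\rfloor,\qquad D=\Big\lceil\frac{\log m}4\Big\rceil,\qquad M=kD2^{D-1},\qquad N=M^2.$$
Then $k\ge1$ and $bk\ge1/(64c)\ge1/2$.

**The family.** Replace each edge of the hypercube $\{0,1\}^D$ by $kN$ parallel copies, $k$ in each of $N$ colors. A set of copies is feasible if at least one of the following holds:

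- it is a star forest (in particular, it has no parallel edges);
- it is monochromatic and its underlying simple graph is a forest.

This family is downward-closed. Including dummies, we use $M^3+2^D$ elements. This is at most $m$ for large $m$, and we pad with further dummies.

**The static scheme.** Let $y\in b\mathcal P_{\mathcal F}$. The edges inside any vertex set $U$ have $y$-mass at most $bk|U|$, so some vertex of $U$ has $y$-degree at most $2bk$ inside $U$. Repeatedly remove such a vertex and orient its remaining edges away from it. Every vertex then has outgoing mass at most $2bk$.

Mark each vertex independently with probability $1/2$. Keep an edge if its tail is marked, its head is unmarked, and an independent coin of bias $p=1/(4bk)$ succeeds. Allow the sets of kept edges with distinct tails. These sets are star forests. A kept edge is selectable unless another edge with the same tail is sampled and has a successful coin. The selectability is therefore at least
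$$\frac p4(1-2bkp)=\frac1{32bk}\ge c.$$

**The schedule.** Use the tree of binary strings of length at most $D$. Place the copies of a hypercube edge in direction $j$ at the node given by the first $j-1$ coordinates of its endpoints.

Consider the path to a leaf $v\in\{0,1\}^D$. It carries exactly one hypercube edge for each $u\ne v$, namely the edge that corrects the first coordinate in which $u$ differs from $v$. These edges form a tree, so each color class is temporally feasible. Let $x$ be the point of Observation 1. Its total mass is $bM$.

**The bound.** We claim that a temporally feasible set $S$ with distinct colors has $|S|\le2^D$. Its monochromatic subsets have at most one element, so its part on every root-to-leaf path is a star forest.

Let $e\in S$ have direction $j$ and sit at node $\sigma$. Every edge of a star forest has an endpoint of degree one. So some endpoint $u$ of $e$ meets no other edge of $S$ placed at $\sigma$ or at an ancestor of $\sigma$. All edges at $u$ with direction at most $j$ are placed at these nodes. Hence $e$ is the unique edge of $S$ at $u$ with the smallest direction. Charge $e$ to $u$. No vertex is charged twice, which proves the claim.

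By Observation 1, every temporal CRS selects at most $2^D+1$ elements in expectation. Thus
$$c'\le\frac{2^D+1}{bkD2^{D-1}}\le\frac3{bkD}\le\frac{768\,c}{\log m}.\qquad∎$$

The horizon $m$ can be far larger than the rank, so it is natural to ask for a guarantee in terms of $r$. Lemma 1 with $z=x/r$ gives selectability $1/(4r)$ without using a static scheme at all. In general, a static scheme adds almost nothing to this.

**Theorem 3.** For every $D\ge1$, there is a packing family of rank at most $2D+1$ with a $(1,1/24)$-selectable greedy OCRS and the following property. For some schedule and some $x\in\mathcal P^d_{\mathcal F}$, every $c$-balanced temporal CRS has $c\le(2\lceil\log 2D\rceil+1)/D$.

The proof is in Appendix A.

## 5 Fully Dynamic Online Selection under Matroid Constraints

Matroids avoid the barrier of Theorem 3. We call a schedule *nested* if any two intervals $I_e,I_f$ of elements in the support of $x$ are disjoint or one contains the other.

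**Theorem 4.** Let $\mathcal F$ be a matroid of rank $r\ge2$, and let $L=\lceil\log r\rceil$. For every schedule and every $x\in\mathcal Q^d_{\mathcal F}$, there is a temporal greedy OCRS under which each element is selectable with probability at least
$$\frac1{820\,L(L+4)}.$$
For nested schedules, the bound improves to $1/(410L)$. For every schedule, there is also a $1/(40L)$-balanced temporal CRS.

We fix weights $w\ge0$ with $\langle w,x\rangle>0$, and construct a scheme with large *value* $\sum_e w_ex_e\Pr[e\text{ is selectable}]$. A minimax argument will remove the weights. We first replace weights by lengths of intervals. Then we give priority to long intervals, in an order that nearly agrees with the arrival order. Finally, we let each element protect those that it might block.

### 5.1 From Weights to Lengths

Define
$$W(\mu)=\max\{\langle w,z\rangle:0\le z\le x,\ z(\mathcal E(t))\le\mu\text{ for all }t\}.$$
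If $W(1)\ge\langle w,x\rangle/2$, Lemma 1 already gives value $\langle w,x\rangle/8$. Until the proof of Theorem 4, we assume that this is not the case.

**Lemma 2.** There are $0\le z\le x$ and $\nu\in\mathbb R^m_{\ge0}$ such that the lengths $\ell_e=\nu(I_e)$ satisfy $\ell_e\le w_e$ whenever $z_e>0$, and
$$\sum_e z_e\ell_e\ge\frac{\langle w,x\rangle}{2L}.$$

*Proof.* We have $W(2^L)=\langle w,x\rangle$. So some $\mu\in\{1,2,4,\dots,2^{L-1}\}$ satisfies $W(2\mu)-W(\mu)\ge\langle w,x\rangle/(2L)$. Let $z$ attain $W(\mu)$, and let $(\nu,u)$ be optimal for the dual program
$$\min\Big\{\mu\sum_t\nu_t+\langle u,x\rangle:\ \nu(I_e)+u_e\ge w_e\text{ for all }e,\ \ \nu,u\ge0\Big\}.$$
The same pair is dual feasible for $2\mu$, so $W(2\mu)-W(\mu)\le\mu\sum_t\nu_t$. By complementary slackness, $z_e>0$ implies $\ell_e+u_e=w_e$, and $\nu_t>0$ implies $z(\mathcal E(t))=\mu$. The latter gives $\sum_ez_e\ell_e=\mu\sum_t\nu_t$. ∎

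Discard the elements with $z_e\ell_e=0$, and write $V(A)=\sum_{e\in A}z_e\ell_e$. Represent the times $1,\dots,m$ by consecutive closed segments of the real line, of lengths $\nu_1,\dots,\nu_m$. Then $I_e$ becomes a closed interval $J_e$ of length $\ell_e$, whose left endpoint we denote by $a_e$.

If $I_e$ and $I_f$ intersect, so do $J_e$ and $J_f$. For almost every real $\tau$, the set $\{e:\tau\in J_e\}$ is contained in some $\mathcal E(t)$. For such $\tau$,
$$z\big(\{e:\tau\in J_e\}\cap\operatorname{span}T\big)\le\operatorname{rk}T\qquad\text{for all }T\subseteq\mathcal E.\tag{2}$$

### 5.2 A Priority Order with Few Inversions

Consider a set $A$ with a total order $\prec$, in which earlier elements have higher priority. The possible *blockers* of $e\in A$ are
$$B_e=\{f\in A:s_f<s_e,\ s_e\in I_f\}.$$
A blocker $g\in B_e$ is *late for $e$* if some $f\in B_e$ has $s_f<s_g$ and $g\prec f$.

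**Lemma 3.** There are a set $A$ and an order $\prec$ on it such that:

1. $V(A)\ge V(\mathcal E)/(2(L+4))$;
2. if $g\prec e$ and $I_g\cap I_e\ne\emptyset$, then $\ell_e\le2\ell_g$;
3. for every $e\in A$, the elements late for $e$ have $z$-mass at most 1.

For a nested schedule, one can take $V(A)=V(\mathcal E)$.

*Proof.* For a nested schedule, take all remaining elements in arrival order. Nothing is late, and $I_e\subseteq I_g$ in property 2.

In general, call $\lfloor\log\ell_e\rfloor$ the *scale* of $e$. Group the elements by scale modulo $L+4$, and let $A_0$ be a group of largest $V$-value. Put $\eta=2^{-L-3}\le1/(8r)$. If $f,g\in A_0$ and $f$ has smaller scale than $g$, then $\ell_f\le\eta\ell_g$. Define
$$H_g=[a_g-2\eta\ell_g,\ a_g+2\eta\ell_g],\qquad h(\tau)=z(\{g\in A_0:\tau\in H_g\}).$$
Since $\int h=4\eta V(A_0)$, the set $\{h>1\}$ has measure at most $4\eta V(A_0)$.

Obtain $A$ from $A_0$ by deleting every $f$ with $J_f\subseteq\{h>1\}$. By (2), almost every point is covered by $z$-mass at most $r$. The deleted elements therefore have $V$-value at most $4r\eta V(A_0)\le V(A_0)/2$. This proves property 1. Order $A$ by decreasing scale, and by arrival time within each scale. This gives property 2.

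For property 3, assume $B_e\ne\emptyset$, and let $f^*\in B_e$ have minimum length. Let $g$ be late for $e$, as witnessed by $f$. Then $f$ has smaller scale than $g$. Since $a_f\le a_g\le a_e$ and $a_e\in J_f$, we get
$$0\le a_e-a_g\le\ell_f\le\eta\ell_g.$$
Also, $J_{f^*}$ contains $a_e$ and has length at most $\ell_f\le\eta\ell_g$. So $J_{f^*}\subseteq H_g$ for every late $g$. As $f^*$ was not deleted, some point of $J_{f^*}$ has $h\le1$. The late elements thus have mass at most 1. ∎

### 5.3 The Scheme

Let $\alpha=1/100$. We keep each $e\in A$ independently with probability $\alpha z_e/x_e$. The set $R'$ of kept and sampled elements then contains each $e\in A$ independently with probability $\alpha z_e$. For $X\subseteq A$, define the deterministic set
$$Z(X)=\{e\in A:\Pr[e\in\operatorname{span}(R'\cap X)]>1/4\},$$
which is monotone in $X$. If $T\subseteq Z(X)$ is independent, then
$$|T|/4\le\mathbb E\,|T\cap\operatorname{span}(R'\cap X)|\le\mathbb E\,|R'\cap X|.$$
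Therefore
$$\operatorname{rk}Z(X)\le4\alpha z(X).\tag{3}$$
For $f\in A$, let $X_f=\{g\in A:g\preceq f,\ I_g\cap I_f\ne\emptyset\}$. The element $f$ will protect the set $Z(X_f)$.

> **Algorithm 2: Temporal matroid OCRS for fixed weights**
>
> 1. Keep each $e\in A$ independently with probability $\alpha z_e/x_e$, and set $S=\emptyset$.
> 2. When a kept and sampled element $f$ arrives, add it to $S$ if both conditions hold:
>    - (i) $f\notin\operatorname{span}(S\cap B_f)$;
>    - (ii) $f\notin\operatorname{span}\big((S\cap B_f\cap X_f)\cup Z(X_f)\big)$.

**Lemma 4.** Algorithm 2 is a temporal greedy OCRS of value at least $V(A)/205$.

*Proof.* **Greediness.** Let $\mathcal G$ consist of the sets $S$ of kept elements such that every $f\in S$ satisfies (i) and (ii). This family is downward-closed. By (i), no element of $S\cap\mathcal E(t)$ is spanned by those that arrived before it, so $\mathcal G\subseteq\mathcal F^d$. The conditions for $f$ involve only elements of $S$ that arrive before $f$. Hence the algorithm is the greedy rule for $\mathcal G$.

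**Selectability, condition (i).** Fix $e\in A$, and list $B_e$ as $f_1\prec\dots\prec f_n$. Put $F_i=\{f_1,\dots,f_i\}$, and let $j\in\{0,\dots,n\}$ be the largest index with $e\notin Z(F_j)$. It exists because $e$ is not a loop. By Lemma 3 and the definition of $Z$, the following event has probability at least $1-\alpha-1/4$:
$$R'\text{ contains no element late for }e,\quad\text{and}\quad e\notin\operatorname{span}(R'\cap F_j).\tag{4}$$
We claim that, under (4), $e\notin\operatorname{span}(S\cap B_e)$ for every $S\in\mathcal G$ with $S\subseteq R(x)$. Note that any such $S$ is contained in $R'$.

Suppose otherwise, and take the least $i$ with $e\in\operatorname{span}(S\cap F_i)$. Then $i>j$ and $f_i\in S$. The exchange property gives
$$f_i\in\operatorname{span}\big((S\cap F_{i-1})\cup\{e\}\big).\tag{5}$$
All elements of $F_i$ are active at time $s_e$, so $F_i\subseteq X_{f_i}$. Since $i>j$, it follows that $e\in Z(F_i)\subseteq Z(X_{f_i})$.

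No element of $S\cap F_{i-1}$ is late for $e$, so each of them arrives before $f_i$. Each is still active at time $s_e>s_{f_i}$. Thus $S\cap F_{i-1}\subseteq B_{f_i}\cap X_{f_i}$. Now (5) contradicts condition (ii) for $f_i$, which proves the claim.

**Selectability, condition (ii).** Condition (ii) for $e$ holds for all $S\subseteq R'$, except with probability at most
$$p_e=\Pr\Big[e\in\operatorname{span}\big((R'\cap(X_e\setminus\{e\}))\cup Z(X_e)\big)\Big].$$
For real $\tau$, let $Y_\tau=\{g\in A:\operatorname{dist}(\tau,J_g)\le2\ell_g\}$. If $\tau\in J_e$, property 2 of Lemma 3 gives $X_e\subseteq Y_\tau$. By (2) and (3), for almost every $\tau$,
$$\sum_{e\in A:\,\tau\in J_e}z_ep_e\le\mathbb E\operatorname{rk}\big((R'\cap Y_\tau)\cup Z(Y_\tau)\big)\le5\alpha z(Y_\tau).$$
Each $g$ belongs to $Y_\tau$ for a set of $\tau$ of measure $5\ell_g$. Integrating over $\tau$ gives
$$\sum_{e\in A}z_e\ell_ep_e\le25\alpha V(A)=V(A)/4.\tag{6}$$

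**Value.** Event (4) and the event defining $p_e$ depend only on $R'\setminus\{e\}$, so they are independent of whether $e$ is kept. Using $w_e\ge\ell_e$ and then (6), the value is at least
$$\sum_{e\in A}\ell_e\,\alpha z_e\Big(1-\alpha-\frac14-p_e\Big)\ge0.49\,\alpha V(A)\ge\frac{V(A)}{205}.\qquad∎$$

*Proof of Theorem 4.* By Lemmas 1–4, for every $w\ge0$ some temporal greedy OCRS has value at least $c\langle w,x\rangle$. Here $c=1/(820L(L+4))$ in general, and $c=1/(410L)$ for nested schedules.

Consider the finite zero-sum game in which one player chooses a packing subfamily of $\mathcal F^d$ and the other chooses an element $e$ with $x_e>0$. The payoff is the probability that $e$ is selectable. Against a mixed strategy $\lambda$ of the second player, the scheme for $w_e=\lambda_e/x_e$ has payoff at least $c$. By the minimax theorem, a single distribution over subfamilies has payoff at least $c$ against every element.

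For the offline statement, skip Lemma 3. Let $A$ contain all elements with $z_e\ell_e>0$, ordered by decreasing length, and take $\alpha=1/10$. Select $e\in R'$ if $e\notin\operatorname{span}(R'\cap(X_e\setminus\{e\}))$. The selected set is temporally feasible. The calculation leading to (6), without the sets $Z$, bounds the weighted failure probabilities by $5\alpha V(A)=V(A)/2$. The expected selected weight is therefore at least $V(A)/20\ge\langle w,x\rangle/(40L)$. The same minimax argument, over maps from sampled sets to temporally feasible subsets, completes the proof. ∎

### 5.4 Prophet Inequalities and Lower Bounds

**Corollary 1.** Let the elements of a matroid of rank $r\ge2$ have independent nonnegative weights, with known distributions of finite mean, revealed on arrival. For every known schedule, some online algorithm obtains an $\Omega(1/\log^2r)$ fraction of the expected offline optimum over $\mathcal F^d$.

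*Proof.* We follow Feldman, Svensson, and Zenklusen (2016). Let $x_e$ be the probability that $e$ belongs to the offline optimum, so that $x\in\mathcal P^d_{\mathcal F}$. Declare $e$ sampled when its weight lies in its top $x_e$-quantile, breaking ties at random. The expected sampled weight is at least the expected optimum. Selectability of $e$ is independent of its weight, so Theorem 4 gives the claim. ∎

Neither Theorem 4 nor Corollary 1 can be improved to a constant.

**Theorem 5.** Each of the following holds for graphic matroids of arbitrarily large rank $r$, with tree schedules.

1. For every $b\in(0,1]$, there is $x\in b\mathcal P^d_{\mathcal F}$ for which every $c$-balanced temporal CRS has $bc=O\big((\log\log r/\log r)^{1/2}\big)$.
2. There are independent weights for which every online algorithm obtains only an $O\big((\log\log r/\log r)^{1/3}\big)$ fraction of the expected offline optimum.

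The proof is in Appendix B.

## 6 Conclusion and Future Work

Passing from a static OCRS to a temporal one costs a factor $\Theta(\log m)$ in the worst case. For matroids, the cost is polylogarithmic in the rank and independent of the horizon. We have not determined the exponent of this logarithm, which lies between $1/2$ and $2$ in general, and between $1/2$ and $1$ for nested schedules. Theorem 4 is an existence result, and we make no claim about its running time. It would also be interesting to obtain similar guarantees when each activity time is revealed only on arrival.

## Appendix A: Omitted Proof from Section 4

*Proof of Theorem 3.* Let $K=\lceil\log2D\rceil$, and use the complete binary tree of depth $D$. Each internal node has two *slots*, one for each child. Let $M$ be the number of slots. Each slot holds one element in each of $N=M^2$ colors.

**The family.** For a leaf $v$, let $E_v$ be the set of elements at the nodes on the path to $v$. An element of $E_v$ is *on* if its slot leads toward $v$, and *off* otherwise. A set $S$ is feasible if it is a monochromatic subset of some $E_v$, or if it satisfies all of the following:

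- $|S|\le2D$;
- $S$ has at most one element in each slot;
- for every leaf $v$, the set $S\cap E_v$ has at most $K$ on elements or at most $K$ off elements.

This is a packing family. Its rank, including dummies, is at most $2D+1$.

**The static scheme.** A point $y\in\mathcal P_{\mathcal F}$ has total mass at most $2D$, and mass at most 1 in each slot. Call a node *big* if its subtree has mass greater than 1. At a big node, call the slot of the heavier child *heavy* and the other slot *light*, breaking ties arbitrarily. Following a light slot at least halves the subtree mass, so a path follows at most $K$ light slots.

There are three types of elements: those in heavy slots, those in light slots, and those at nodes that are not big. Form one group for each slot of a big node, and one for each maximal subtree without big nodes. Every group has mass at most 1.

Choose a type uniformly, and keep each element of that type independently with probability $1/4$. Allow the sets of at most $2D$ kept elements with at most one element per group. Within any $E_v$, such a set has at most $K$ off elements, at most $K$ on elements, or at most one element, according to the type. It is therefore feasible.

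An element is kept with probability $1/12$. By Markov's inequality, its group and the size limit each block it with probability at most $1/4$. The selectability is thus at least $1/24$.

**The bound.** Each color class is temporally feasible, so we take $x$ from Observation 1 with $b=1$. Let $S$ be temporally feasible with distinct colors. Then every $S\cap E_v$ satisfies the three conditions above.

Choose $v$ uniformly. Let $X$ and $Y$ count the on and off elements of $S\cap E_v$, and put $n=\mathbb E[X+Y]$. A node on the path contributes a fresh uniform sign to $X-Y$ if $S$ uses exactly one of its slots, and zero otherwise. Hence $\mathbb E(X-Y)^2\le n$. Since $\min(X,Y)\le K$,
$$n\le2K+\mathbb E|X-Y|\le2K+\sqrt n\le2K+\frac{n+1}2,$$
so $n\le4K+1$. A $c$-balanced scheme selects at least $2Dc$ elements of each $E_v$ in expectation. By Observation 1, $2Dc\le4K+2$. ∎

## Appendix B: Omitted Proof from Section 5

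Let $q$ be an odd prime, $D=q^2$, and $k\in\{2,(q+1)/2\}$. A *label* is a polynomial over $\mathbb F_q$ of degree less than $k$. There are $N=q^k$ labels. Let $P$ be the set of pairs $(a,i)$, with $a$ a label and $i\in\mathbb F_q$. For $\omega=(\xi,\beta,\gamma)\in\mathbb F_q^3$, set
$$T_\omega=\{(a,\beta a(\xi)+\gamma):a\text{ is a label}\}.$$
This set has one point of each label. For uniform $\omega$, it contains any given point with probability $1/q$. Distinct labels differ at $\xi$ with probability at least $1/2$. So it contains two given points with distinct labels with probability at least $1/(2q^2)$.

**The graph.** Use the tree of depth $D$ whose children are indexed by $\mathbb F_q^3$. The *box* of the node $\sigma=(\omega_1,\dots,\omega_{j-1})$ is the vertex set
$$U_\sigma=T_{\omega_1}\times\dots\times T_{\omega_{j-1}}\times P^{D-j+1}\subseteq P^D.$$
For $j\le D$, partition $U_\sigma$ into *lines* by fixing all coordinates except the $j$-th. For each line, create $N$ new vertices, called *hubs*, and join each of them to all $Nq$ vertices of the line. Place these edges at $\sigma$. The node $\sigma$ has $N^Dq^{D-j}$ hubs.

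The label of such an edge is the label in the $j$-th coordinate of its endpoint on the line. A *bundle* consists of the $q$ edges with a given hub and label. Counting vertices shows that the graphic matroid has $\log r=\Theta(kq^2\log q)$.

Let $\lambda$ be the distribution on hubs that chooses $j\in[D]$ uniformly and then a uniform hub at depth $j-1$.

**Lemma 5.**

1. A union of bundles is temporally feasible if no two of its bundles on the same line share a hub or a label.
2. If $S$ is temporally feasible and uses $\kappa_h$ labels at each hub $h$, then $\sum_h\lambda_h\kappa_h\le5$.

*Proof.* For part 1, suppose the chosen edges on some root-to-leaf path contain a cycle. Take a hub $h$ on the cycle whose node $\sigma$ has minimum depth. Its two neighbors on the cycle lie on one line and have the same label. So one of them, say $u$, is outside the next box of the path. Then $u$ is adjacent to no deeper hub on the path. It has no chosen edge to another hub of $\sigma$ either, since only $h$ uses its label on that line. This contradicts the fact that $u$ lies on the cycle.

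For part 2, choose a uniform leaf, and let $U$ be its box, so that $|U|=N^D$. For each hub $h$ on the path, let $n_h$ count the edges of $S$ from $h$ to $U$. These edges form a forest, so
$$\sum_h\max(n_h-1,0)\le N^D.\tag{7}$$
At each hub, fix in advance $\lfloor\kappa_h/2\rfloor$ disjoint pairs of edges of $S$, each with two distinct labels. At most $\max(n_h-1,0)$ of these pairs have both edges ending in $U$.

Suppose $h$ has depth $j-1$, and condition on the path visiting its node. Each pair then has both edges ending in $U$ with probability at least $q^{-(D-j)}/(2q^2)$. Taking expectations in (7) gives
$$\frac{N^DD}{2q^2}\sum_h\lambda_h\lfloor\kappa_h/2\rfloor\le N^D.$$
Since $D=q^2$ and $\kappa_h\le2\lfloor\kappa_h/2\rfloor+1$, the claim follows. ∎

*Proof of Theorem 5.* **Contention resolution.** Take $k=2$, and set $x_e=b/N$ on every edge. On each line, match hubs to labels by a uniformly random bijection and take the corresponding bundles. By Lemma 5, this shows that $x\in b\mathcal P^d_{\mathcal F}$.

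The number of selected edges at $h$ is at most $\kappa_h$ plus the number of sampled pairs that lie in a common bundle of $h$. The latter has expectation at most $Nq^2/(2N^2)=1/2$. A $c$-balanced scheme selects at least $cbq$ edges at each hub in expectation. Averaging over $\lambda$ gives $cbq\le11/2$. Here $q=\Theta\big((\log r/\log\log r)^{1/2}\big)$, which proves part 1.

**Prophet inequality.** Take $k=(q+1)/2$. Independently, each edge at a hub $h$ has weight $\lambda_h$ with probability $1/q$, and weight zero otherwise. Fix $k$ edges in each bundle, and call the bundle *lucky* if all of them have positive weight. Bundles are lucky independently, each with probability $1/N$.

Offline, take every lucky bundle that shares neither its hub nor its label with another lucky bundle on its line. This is feasible by Lemma 5. Each hub receives a bundle with probability $(1-1/N)^{2N-2}\ge1/8$. The expected optimum is therefore at least $k/8$.

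We may assume that an online algorithm selects only edges of positive weight. When it first selects an edge of a bundle, the expected number of positive edges still to arrive in that bundle is less than 1. So it selects at most $2\,\mathbb E\kappa_h$ edges at $h$ in expectation. By Lemma 5, its expected weight is at most 10.

The competitive ratio is thus at most $160/q$. Here $q=\Theta\big((\log r/\log\log r)^{1/3}\big)$, which proves part 2. ∎
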